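# A short convergence proof for the parallel multisplitting TOR method

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Chang's convergence theorem for the parallel multisplitting TOR method. The theorem concerns a system $Ax=b$ with an $H$-matrix $A=D-B$, $D=\operatorname{diag}(A)$, splittings $B=L_k+F_k+U_k$ with $L_k,F_k$ strictly lower triangular and $|B|=|L_k|+|F_k|+|U_k|$, and parameters $0\le\alpha,\beta\le\omega$, $0<\omega<2/(1+\rho(|D|^{-1}|B|))$. The proof applies each local iteration matrix to an eigenvector of the global one and takes the componentwise maximum of the moduli. It uses only the triangle inequality, the definition of an $H$-matrix, and the fact that the powers of a matrix of spectral radius less than one tend to zero.

**Keywords:** Multisplitting; TOR method; $H$-matrix; Convergence; Spectral radius

**AMS classifications:** 65F10

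## 1. Introduction

Consider the system of linear equations

$$Ax=b, \tag{1}$$

with $A\in R^{n\times n}$ nonsingular and $b\in R^n$. In the multisplitting methods of O'Leary and White [8], $K$ processors each perform one step of their own splitting of $A$, and the results are averaged with nonnegative diagonal weights. For $H$-matrices, convergence was proved by Frommer and Mayer [3] for relaxed methods of SOR type, by Wang [12] for the AOR method, and by Chang [1] for the TOR method of [7]. Non-stationary and asynchronous AOR versions are studied in [4].

The proof in [1] majorizes the iteration matrix by means of the inequality $|M^{-1}|\le\langle M\rangle^{-1}$ for $H$-matrices $M$. It then constructs a positive vector that the majorant contracts, using a perturbation of the Jacobi matrix, the Perron–Frobenius theorem and the continuity of the spectral radius. Later arguments for related methods also depend on a positive vector. Hwang [5], for a two-stage TOR method, keeps the majorant and obtains the vector from a linear system with a monotone matrix. Zhang, Luo and Xu [13], for block AOR methods with $\omega\le1$, pass to a single splitting of $K$ times the order and apply a positive diagonal scaling.

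In this paper we prove Chang's theorem, under his hypotheses and on his whole parameter range, with no majorant of the iteration matrix, no estimate of an inverse and no positive weight vector. The method is recalled in Section 2 and the theorem is proved in Section 3. In Section 4 we compare the proof with other approaches and credit the ideas on which it draws.

## 2. Parallel multisplitting TOR method

Let $D=\operatorname{diag}(A)$ be nonsingular and write $A=D-B$. For $k=1,\dots,K$, let $L_k,F_k,U_k,E_k$ be real $n\times n$ matrices such that

(1) $B=L_k+F_k+U_k$, with $L_k$ and $F_k$ strictly lower triangular;

(2) $E_k$ is diagonal with nonnegative entries, and $\sum_{k=1}^K E_k=I$.

The triples $(D-L_k-F_k,U_k,E_k)$ form a *multisplitting* of $A$. In [1] the matrices $U_k$ are also required to be strictly upper triangular, which we shall not need.

For real $\omega,\alpha,\beta$, the matrix $M_k=D-\alpha L_k-\beta F_k$ is triangular with diagonal $D$, so it is nonsingular. Put

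$$T_k=M_k^{-1}\big[(1-\omega)D+(\omega-\alpha)L_k+(\omega-\beta)F_k+\omega U_k\big],\qquad T=\sum_{k=1}^K E_kT_k. \tag{2}$$

### Parallel Multisplitting TOR Method

Given $x^0\in R^n$, compute

$$x^{m+1}=\sum_{k=1}^K E_k\big(T_kx^m+\omega M_k^{-1}b\big),\qquad m=0,1,2,\dots \tag{3}$$

The choices $\alpha=\beta$, $\alpha=\beta=\omega$ and $\alpha=\beta=0$ give the multisplitting AOR, SOR and JOR methods, respectively.

Since $T_k=I-\omega M_k^{-1}A$, the solution $x^*$ of (1) is a fixed point of (3), and $x^m-x^*=T^m(x^0-x^*)$. We recall that, for a square matrix $C$ with spectral radius $\rho(C)$,

$$C^m\to0\quad\Longleftrightarrow\quad\rho(C)<1; \tag{4}$$

see [11, Chapter 1]. Thus (3) converges to $x^*$ for every $x^0$ exactly when $\rho(T)<1$. The equivalence (4) is the only result that our proofs quote.

## 3. Convergence

Moduli, inequalities and maxima of vectors and matrices are taken entry by entry. The *comparison matrix* of $A$ is $\langle A\rangle=|D|-|B|$. We call $A$ an *$H$-matrix* if $\langle A\rangle$ is an $M$-matrix, that is, if $\langle A\rangle^{-1}$ exists and is nonnegative. We write

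$$J=|D|^{-1}|B|\ge0 .$$

**Theorem 1** (Chang [1]). *Let $A$ be an $H$-matrix, with a multisplitting $(D-L_k-F_k,U_k,E_k)$ such that*¹

$$\langle A\rangle=|D|-|L_k|-|F_k|-|U_k|,\qquad k=1,\dots,K. \tag{5}$$

*If*

$$0\le\alpha\le\omega,\qquad 0\le\beta\le\omega,\qquad 0<\omega<\frac{2}{1+\rho(J)}, \tag{6}$$

*then method (3) converges to the solution of (1) for every starting vector.*

**Proof.** Suppose that $Tx=\lambda x$ with $x\in\mathbb C^n$ and $|\lambda|\ge1$. We show that $x=0$. Put

$$y_k=T_kx,\qquad z=\max_{1\le k\le K}|y_k| .$$

Then

$$|x|\le|\lambda x|=\Big|\sum_{k=1}^K E_ky_k\Big|\le\sum_{k=1}^K E_kz=z, \tag{7}$$

so it suffices to show that $z=0$. By (2),

$$Dy_k=(1-\omega)Dx+L_k\big[\alpha y_k+(\omega-\alpha)x\big]+F_k\big[\beta y_k+(\omega-\beta)x\big]+\omega U_kx. \tag{8}$$

As $|x|,|y_k|\le z$ and $0\le\alpha,\beta\le\omega$, each bracket has modulus at most $\omega z$. Hence (5) gives $|D||y_k|\le|1-\omega|\,|D|z+\omega|B|z$. Multiplying by $|D|^{-1}$ and taking the maximum over $k$, we obtain

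$$z\le|1-\omega|\,z+\omega Jz. \tag{9}$$

If $\omega\le1$, then (9) says that $\langle A\rangle z\le0$, and $\langle A\rangle^{-1}\ge0$ gives $z\le0$.

If $\omega>1$, then (9) says that $z\le c^{-1}Jz$, where $c=2/\omega-1>\rho(J)$ by (6). Iterating gives $z\le(c^{-1}J)^mz$, which tends to $0$ by (4).

In either case $z=0$. Thus $\rho(T)<1$. $\square$

¹ In Theorem 1 of [1] the last term of (5) is printed as $U_k$, while the proof and Corollary 1 there use $|U_k|$. For strictly upper triangular $U_k$ the printed identity forces $U_k\ge0$, so both readings are covered.

The proof of the theorem is now complete. The argument in [1] yields slightly more than the theorem states, namely a bound on $\rho(|T|)$. We show that this too follows from (8).

**Corollary 1.** *Under the assumptions of Theorem 1, both $\rho(T)$ and $\rho(|T|)$ are at most*

$$q=|1-\omega|+\omega\rho(J),$$

*and $q<1$.*

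**Proof.** If $Jv=\mu v$ with $|\mu|\ge1$, then $|v|\le J|v|$. Hence $\langle A\rangle|v|\le0$, and so $v=0$. Therefore $\rho(J)<1$, and by (6)

$$q=\max\{1-\omega(1-\rho(J)),\ \omega(1+\rho(J))-1\}<1 .$$

Put $H=|1-\omega|I+\omega J$. Then $H\ge0$ and $\rho(H)\le q$.

Let $S$ be $T$ or $|T|$, and let $Sx=\lambda x$ with $x\ne0$. Put $w_k=|T_k||x|$ and $z=\max\{|x|,w_1,\dots,w_K\}$, so that $z\neq0$. In matrix form, (8) reads

$$DT_k=(1-\omega)D+L_k\big[\alpha T_k+(\omega-\alpha)I\big]+F_k\big[\beta T_k+(\omega-\beta)I\big]+\omega U_k .$$

Taking moduli and multiplying on the right by $|x|$, we find as before that $w_k\le Hz$. Consequently

$$|\lambda||x|\le|T||x|\le\sum_{k=1}^K E_kw_k\le Hz .$$

With $t=\min\{1,|\lambda|\}$, these inequalities give $tz\le Hz$. If $t>q$, then $z\le(t^{-1}H)^mz\to0$, which is impossible. Hence $t\le q<1$, and $|\lambda|=t\le q$. $\square$

**Example 1.** Let $0<\theta<1$ and

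$$A=\begin{bmatrix}1&\theta\\ \theta&1\end{bmatrix}.$$

This is an $H$-matrix with $\rho(J)=\theta$. For $\alpha=\beta=0$ and any multisplitting, $T=I-\omega A$ has the eigenvalues $1-\omega\pm\omega\theta$. Thus $\rho(T)=|1-\omega|+\omega\theta$ for every $\omega>0$. The bound of Corollary 1 is attained, and $\rho(T)\ge1$ as soon as $\omega\ge2/(1+\theta)$. So the interval for $\omega$ in (6) cannot be enlarged without further assumptions.

## 4. Remarks

(1) For $K=1$ we have $y_1=\lambda x$, and our proof becomes the classical device of taking moduli in the eigenvalue equation of a relaxation method; see, for example, [6, 11]. For $K>1$ the vectors $y_k$ need not be multiples of $x$, and the eigenvalue equation determines only their weighted mean. The vector $z$ removes this obstacle: it dominates $x$ and every $y_k$, so the $K$ equations (8) collapse into the single inequality (9).

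Taking a maximum over subproblems is familiar from maximum-principle proofs for Schwarz methods; see, for example, [2]. Iterating a vector inequality with a nonnegative matrix is the standard argument for $P$-contractions [9, Chapter 13]. Our contribution is to combine these devices in a proof of Theorem 1.

(2) Two other standard routes also shorten the proof in [1]. The first majorizes $|T|$ by the iteration matrix of a multisplitting of $(1-|1-\omega|)|D|-\omega|B|$. One verifies that this is an $M$-matrix and that the splittings are regular, and then invokes the convergence theorem of [8], which carries the main step.

The second proves $q<1$ and constructs a vector $u>0$ with $|1-\omega|u+\omega Ju<u$. It then bounds each $T_k$ in the corresponding weighted maximum norm by a row-by-row estimate in the manner of Sassenfeld [10].

The proof of Theorem 1 above needs no auxiliary splitting, weight vector or norm. It does not even need the preliminary fact that $\rho(J)<1$.

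(3) The triangular form of $L_k$ and $F_k$ was used only to ensure that $M_k$ is nonsingular. Also, the proofs are unchanged if $\alpha$ and $\beta$ are replaced by numbers $\alpha_k,\beta_k\in[0,\omega]$ depending on the processor.

(4) Our argument concerns the eigenvalues of one fixed matrix. It does not by itself cover non-stationary or asynchronous iterations such as those in [4].

## References

[1] D.-W. Chang, Convergence analysis of the parallel multisplitting TOR method, *J. Comput. Appl. Math.* **72** (1996) 169–177.

[2] F. Donzelli, M.J. Gander and R.D. Haynes, A Schwarz method for the magnetotelluric approximation of Maxwell's equations, arXiv:1903.03813 (2019).

[3] A. Frommer and G. Mayer, Convergence of relaxed parallel multisplitting methods, *Linear Algebra Appl.* **119** (1989) 141–152.

[4] R. Fuster, V. Migallón and J. Penadés, Non-stationary parallel multisplitting AOR methods, *Electron. Trans. Numer. Anal.* **4** (1996) 1–13.

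[5] M.G. Hwang, Synchronous multi-splitting two-stage TOR methods for systems of weakly nonlinear equations, arXiv:1212.4746 (2012).

[6] K.R. James, Convergence of matrix iterations subject to diagonal dominance, *SIAM J. Numer. Anal.* **10** (1973) 478–484.

[7] J. Kuang and J. Ji, A survey of AOR and TOR methods, *J. Comput. Appl. Math.* **24** (1988) 3–12.

[8] D.P. O'Leary and R.E. White, Multi-splittings of matrices and parallel solution of linear systems, *SIAM J. Algebraic Discrete Methods* **6** (1985) 630–640.

[9] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables* (Academic Press, New York, 1970).

[10] H. Sassenfeld, Ein hinreichendes Konvergenzkriterium und eine Fehlerabschätzung für die Iteration in Einzelschritten bei linearen Gleichungen, *Z. Angew. Math. Mech.* **31** (1951) 92–94.

[11] R.S. Varga, *Matrix Iterative Analysis* (Prentice-Hall, Englewood Cliffs, NJ, 1962).

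[12] D. Wang, On the convergence of the parallel multisplitting AOR algorithm, *Linear Algebra Appl.* **154–156** (1991) 473–486.

[13] C.-Y. Zhang, S. Luo and Z. Xu, On parallel multisplitting block iterative methods for linear systems arising in the numerical solution of Euler equations, arXiv:1410.3194 (2014).
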